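\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\sh}{\mathbin{\#}}
\numberwithin{equation}{section}

\begin{document}

\title{A Fast Wave Packet Algorithm for the Computation of\\
Polynomials of Stable Piecewise Smooth Stencils}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the evaluation of sums $\sum_{t\le T}c_tS^tu$, where $S$ is a linear finite difference operator of fixed width with variable matrix coefficients on a grid of $N^d$ points, and the weights $c_t$ are arbitrary. Such sums arise in explicit time stepping for wave equations, in spectral filtering, and in the iterative solution of linear systems. For $T=N$, the number of steps a wave needs to cross the grid, direct evaluation takes $O(N^{d+1})$ operations.

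We show that $O(N^{d+\eta})$ operations suffice, for every fixed $\eta>0$ and every fixed inverse polynomial accuracy. All the moments $\langle S^tu,v\rangle$, $t\le N$, are obtained at the same cost. There are two assumptions: the coefficients are smooth away from a set of codimension one, and the powers $S^t$, $t\le N$, are bounded by a power of $N$. No structure is required of the symbol, so eigenvalue crossings, Jordan blocks, damping, caustics, interfaces and corners are all allowed. The proof shows that, outside a thin part of phase space, such an operator moves wave packets along rays, and a polynomial of the operator acts along each ray as a convolution. The result is an operation count in exact arithmetic, and its constants are large.
\end{abstract}

%----------------------------------------------------------
\section{Introduction}

This paper gives an almost linear algorithm for applying polynomials of high degree in a finite difference operator. Let $N$ be a power of two and $X=(\Z/N\Z)^d$. A \emph{stencil} is an operator on $\ell^2(X;\C^m)$ of the form
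\[
(Su)(n)=\sum_{k\in\Z^d,\ |k|\le k_0}a_k(n)\,u(n+k),\qquad a_k(n)\in\C^{m\times m}.
\]
Given vectors $u,v$ and weights $c_0,\dots,c_T$, we wish to compute
\begin{equation}\label{eq:problem}
c(S)u=\sum_{t=0}^Tc_tS^tu
\qquad\text{and}\qquad
\langle S^tu,v\rangle,\quad 0\le t\le T .
\end{equation}
The direct method takes $O(TN^d)$ operations. With constant coefficients, the FFT decouples the frequencies. With variable coefficients no such transform is available.

We make two assumptions. The first is that the $a_k$ extend to smooth functions on $\R^d/N\Z^d$ with
\begin{equation}\label{eq:smooth}
|\p^\alpha a_k(y)|\le C_\alpha\,\rho(y)^{-|\alpha|}\qquad\text{for all }\alpha,
\end{equation}
where $\rho$ is a given $1$-Lipschitz function with values in $[1,N]$. Thus $\rho$ is the local length scale of the medium, measured in grid points. The second is polynomial stability: for some constant $B$,
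\begin{equation}\label{eq:stable}
T\le N^B\qquad\text{and}\qquad \|S^t\|\le N^B,\quad 0\le t\le T .
\end{equation}
We count exact arithmetic operations, comparisons, index computations and evaluations of elementary functions at unit cost.

\begin{theorem}\label{thm:main}
Fix $d,m,k_0$, the constants $C_\alpha$, and $A,B,\eta>0$. There is a deterministic algorithm with the following property. Given the grid values of $a_k$ and $\rho$ for a stencil obeying \eqref{eq:smooth} and \eqref{eq:stable}, it computes $c(S)u$ with error at most $N^{-A}\|c\|_1\|u\|$, and all the moments in \eqref{eq:problem} with error at most $N^{-A}\|u\|\|v\|$, in
\begin{equation}\label{eq:cost}
O\Big(N^\eta\Big(N^d+T\sum_{n\in X}\frac1{\rho(n)}\Big)\Big)
\end{equation}
operations. The count includes all precomputation.
\end{theorem}

The main case is that of a \emph{piecewise smooth} stencil. Let $\Sigma$ be a subset of the unit torus whose $\eps$-neighborhood has volume $O(\eps)$, such as a finite union of Lipschitz hypersurfaces. Suppose that $a_k(n)=b_k(n/N)$, where $b_k$ has bounded derivatives of all orders off $\Sigma$, except that within a bounded number of grid points of $N\Sigma$ the $a_k(n)$ are arbitrary bounded matrices. Interpolating these exceptional values by bump functions gives \eqref{eq:smooth} with $\rho=\min(N,1+\operatorname{dist}(\cdot,N\Sigma))$. Then $\sum_n1/\rho(n)=O(N^{d-1}\log N)$. Hence for $T\le N$ the cost is $O(N^{d+\eta})$ for every $\eta>0$. The exponent $d$ is optimal, since the input has to be read. Bounded domains are included by setting the coefficients to zero outside them.

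\subsection{General strategy}

Consider a smooth medium, put $h=1/N$, and let $P(x,\xi)=\sum_kb_k(x)e^{ik\cdot\xi}$ be the symbol. If $P$ has simple eigenvalues of modulus one, then $S^t$ is a sum of Fourier integral operators (FIOs), and it moves a wave packet of width $\sqrt h$ along finitely many rays. Two obstacles separate this picture from Theorem \ref{thm:main}. The picture fails when eigenvalues meet. And even where it holds, it describes one power of $S$, while \eqref{eq:problem} involves all of them.

To deal with the first obstacle, we show that for \emph{every} polynomially stable stencil the picture is valid on most of phase space for a limited time. For each scale $\delta$ there is an exceptional set of volume $O(\delta)$, outside of which packets follow rays or die out for about $\delta/h$ steps. We advance these packets in one long step and treat the others recursively with shorter steps. At scale $\delta$ there are about $\delta N^d$ packets and $1/\delta$ steps, so every scale costs about $N^d$.

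The exceptional set is never described geometrically. We run a finite algebraic procedure that reduces the symbol to almost scalar blocks. Every function it produces is semialgebraic, and such a function obeys $|\p^\alpha f|\le\delta^{-|\alpha|}|f|$ outside a set of volume $O(\delta)$. Stability enters only afterwards, to dispose of blocks that would grow or travel too fast.

To deal with the second obstacle, we group the packets by the ray on which they lie. Along a ray $S$ is a shift, so $c(S)$ is a one-dimensional convolution and can be applied with the FFT. At the finest scale, $\delta\approx\sqrt h$, there are no rays. There we use a low-rank property instead. A packet stays in a space of small dimension, so its Hankel matrices in time have small numerical rank. This forces its evolution to contain few temporal frequencies.

Interfaces are handled by the same recursion, carried out in physical space.

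\subsection{Applications}

For Hermitian operators the stability assumption takes care of itself. Let $\mathsf T_t$ denote the Chebyshev polynomials.

\begin{corollary}\label{cor:apps}
Let $\cH$ and $\cA$ be piecewise smooth stencils of norm at most one, and fix $A,B,\eta>0$.
\begin{enumerate}
\item If $\cH$ is Hermitian and $T\le N^B$, then $\sum_{t\le T}c_t\mathsf T_t(\cH)u$ and all the numbers $\langle\mathsf T_t(\cH)u,v\rangle$, $t\le T$, can be computed with the accuracy of Theorem \ref{thm:main} in $O(N^{\eta}(N^d+TN^{d-1}))$ operations.
\item Given $\kappa$ with $\|\cA^{-1}\|\le\kappa\le N^B$, the vector $\cA^{-1}u$ can be computed with error $N^{-A}\|u\|$ in $O(N^\eta(N^d+\kappa N^{d-1}))$ operations.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $S=\left(\begin{smallmatrix}2\cH&-I\\ I&0\end{smallmatrix}\right)$. The blocks of $S^t$ are Chebyshev polynomials of the second kind in $\cH$, so $\|S^t\|\le2(t+1)$. The first component of $S^t(u,\cH u)$ is $\mathsf T_t(\cH)u$. This gives the first claim.

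For the second, put $x_0=1+\kappa^{-2}$ and $\cH=x_0I-\cA^*\cA$. Then $\|\cH\|\le1$ and $\cA^{-1}=(x_0-\cH)^{-1}\cA^*$. The Chebyshev coefficients of $1/(x_0-x)$ are explicit, are $O(\kappa)$, and decay geometrically with ratio $1-\Theta(1/\kappa)$. So degree $O(\kappa\log N)$ suffices.
\end{proof}

The recurrence in this proof is the leapfrog scheme for $u_{tt}=\mathcal Lu$, with $\cH=I+\frac12\Delta t^2\mathcal L$, and $\|\cH\|\le1$ is its CFL condition. The theorem therefore reproduces $N$ leapfrog steps in almost linear time for any piecewise smooth, symmetric, nonpositive discretization $\mathcal L$. This covers acoustic, electromagnetic and anisotropic elastic waves, including whatever reflected, diffracted and converted waves the scheme generates. The symbol of $S$ has a Jordan block at zero frequency, so weak stability is already relevant in this basic example.

General weights give the response to a spatially extended source with an arbitrary time signature, the time-harmonic field at a chosen frequency, or any spectral filter of degree $N$. The moments give the spectral measure of $u$ at resolution $1/N$, as in the kernel polynomial method \cite{kpm}. In all these cases the error is measured against the discrete problem. The discretization error is that of the chosen scheme.

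\subsection{Related work}

Cand\`es, Demanet and Ying \cite{cdy07,cdy09} developed fast algorithms for FIOs, with wave propagation and reflection seismology as their main motivation. Their butterfly algorithm \cite{cdy09} applies one FIO with a given analytic phase in $O(N^2\log N)$ operations when $d=2$. That paper closes with two questions: whether the sparsity of FIOs in wave packet frames can be turned into a fast algorithm, and which wider classes of problems yield to such methods. These questions are our starting point.

Sparsity of propagators in a curvelet frame was proved in \cite{cd05} for smooth symmetric hyperbolic systems of constant multiplicity. For scalar waves in smooth two-dimensional media, Demanet and Ying took time steps of length about $\sqrt{\Delta x}$ with wave atoms \cite{dy09}, and reached complexities as low as $O(N^2\log N)$ with FIOs \cite{dy12}. Related methods appear in \cite{stolk,huvw}. These works rely on a parametrix and compute the solution at a given time.

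For stencils with constant coefficients, Ahmad et al.\ \cite{ahmad} compute $S^Tu$ in $O(N^d+TN^{d-1})$ operations up to logarithms, with general boundary conditions; see also \cite{gregory}. Our recursion in physical space follows theirs, and a similar hierarchy appears in the plane wave time domain method \cite{pwtd}. To our knowledge, no almost linear bound for $d\ge2$ has been published for arbitrary polynomials of degree $N$, or for $N$ moments, even for a general smooth scalar medium. We also know of none for a single power under polynomial stability alone.

Several ingredients are classical. The reduction to almost scalar blocks combines the shearing transformations of the Hukuhara--Turrittin theory \cite{wasow} with microlocal decoupling \cite{taylor}. The beams are of the kind constructed in \cite{ralston,hagedorn}. The covering estimate is in the spirit of \cite{yomdin}. The link between Hankel rank and exponential sums goes back to Kronecker; see \cite{bm} for its numerical use.

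\subsection{Contents}

Section \ref{sec:rec} describes the recursion and reduces Theorem \ref{thm:main} to a statement about one cube. Section \ref{sec:packets} analyzes the motion of wave packets in that cube. Section \ref{sec:algo} turns the analysis into an algorithm and completes the proof. Section \ref{sec:concl} discusses limitations.

%----------------------------------------------------------
\section{The Multirate Recursion}
\label{sec:rec}

We first fix conventions. Normalize $\|c\|_1=1$ and put $c_t=0$ for $t>T$. Let $K$ be a power of two comparable to $N^{\eta'}$, and set
\[
H=K^{3m}.
\]
In the notation $K^{O(1)}$ the exponent depends only on $d$ and $m$. We shall prove \eqref{eq:cost} with $K^{O(1)}$ in place of $N^\eta$, and then take $\eta'$ small. Multiplicative constants, including those in $\lesssim$, may depend on all fixed parameters. We may assume that $N$ is large.

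We shall truncate a number of expansions at orders that do not depend on $N$. A quantity is \emph{moderate} if it is $O(N^C)$ with $C$ independent of these orders. It is \emph{negligible} if, for any prescribed $A'$, it is $O(N^{-A'})$ once the orders are large enough. We write $\equiv$ for equality up to a negligible error. For instance, a moderate series whose terms gain a factor $1/K$ each can be cut after a bounded number of terms.

By \eqref{eq:stable}, $S^t$ is moderate for $t\lesssim T$. Duhamel's formula then gives
\begin{equation}\label{eq:duhamel}
u_{s+1}\equiv Su_s\ \text{ for }0\le s<t\quad\Longrightarrow\quad u_t\equiv S^tu_0 .
\end{equation}

We now describe the recursion abstractly, since it is used twice. Let $\Gamma$ be a finite set with a distance, and let $\cS_t$ be moderate operators on $\ell^2(\Gamma)$ with $\cS_s\cS_t=\cS_{s+t}$. For a dyadic interval $I=[b,b+t)$ put
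\[
\cS_I=\sum_{0\le s<t}c_{b+s}\cS_s .
\]
We are given a bounded number of levels with time steps $t_k=K^kt_0$, and sets $G_k\subset\Gamma$ with $G_0=\Gamma$. At each level we are also given a \emph{direct method}, which approximates the pair $(\cS_{t_k}f,\cS_If)$ when $|I|=t_k$ and $f$ is supported in $G_k$. For general $f$ the pair is computed as follows.

\begin{enumerate}
\item \emph{Long step.} Apply the direct method to $1_{G_k}f$, obtaining $(g,y)$. If $k=0$, return this pair.
\item \emph{Recursion.} Put $f_0=f-1_{G_k}f$, and split $I$ into consecutive intervals $I_0,\dots,I_{K-1}$ of length $t_{k-1}$. For $j=0,\dots,K-1$, call level $k-1$ on $(I_j,f_j)$, obtaining $(f_{j+1},y_j)$.
\item \emph{Termination.} Return $(g+f_K,\ y+\sum_jy_j)$.
\end{enumerate}
Vectors are stored as lists of entries, so the additions cost no more than producing their terms, up to a logarithm.

\begin{lemma}\label{lem:rec}
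Suppose that, for some $\omega$ and every $k$, the direct method at level $k$ has negligible error relative to $\|f\|$ and enlarges supports by a distance at most $\omega t_k$. Then the same holds for the recursion at level $k$. Moreover, every input passed to level $k-1$ is supported within distance $\omega t_k$ of $\Gamma\setminus G_k$.
\end{lemma}

\begin{proof}
We use induction on $k$. The claims on supports follow from $K\omega t_{k-1}=\omega t_k$. Next, $f_{j+1}=\cS_{t_{k-1}}f_j+e_j$, where $e_j$ is negligible relative to $\|f_j\|$. Duhamel's formula shows first that $\max_j\|f_j\|$ is moderate relative to $\|f\|$, and then that $f_j\equiv\cS_{jt_{k-1}}f_0$ for $j\ge1$. We conclude with the identity $\cS_I=\sum_j\cS_{I_j}\cS_{jt_{k-1}}$. Each level multiplies the error by a moderate factor, and the number of levels is bounded.
\end{proof}

The weights enter the algorithm only through the table
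\begin{equation}\label{eq:table}
\widehat c(I,\vartheta,l)=\sum_{0\le s<\Delta}c_{b+s}\,e^{i\vartheta s}(s/\Delta)^l .
\end{equation}
Here $I=[b,b+\Delta)$ is any dyadic interval in $[0,2T]$, $\vartheta$ is a multiple of $2\pi/(K\Delta)$, and $l$ is a bounded nonnegative integer. The table is computed once, by zero-padded FFTs, in $O(KT\log^2N)$ operations.

The main work is the following local statement. In it, $S_I=\sum_{s<t}c_{b+s}S^s$, and $3Q$ is the cube concentric with $Q$ of three times the side.

\begin{theorem}\label{thm:local}
Let $t_Q$ be a power of $K$ with $H^5\le t_Q\le T$. Let $L$ be whichever of $H^4t_Q$ and $KH^4t_Q$ is an even power of $K$. Let $Q$ be a cube of side $L$ with $\rho\ge2KL$ at its center. If $u$ is supported in $Q$ and $I$ is a dyadic interval of length $t_Q$, then, given \eqref{eq:table}, one can compute $S^{t_Q}u$ and $S_Iu$ in $K^{O(1)}L^d$ operations. The errors are negligible relative to $\|u\|$, and the results are supported in $3Q$. The table is used only in linear operations, and no branching depends on it.
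\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $T<H^5$, use plain time stepping. Otherwise use the recursion with $\Gamma=X$, $\cS_t=S^t$ and $t_0=H^5$, up to the last level with $t_k\le T$. The direct method at level $0$ is plain time stepping. For $k\ge1$, let $L_k$ be the side that Theorem \ref{thm:local} associates with $t_k$. Let $G_k$ be the union of the dyadic cubes of side $L_k$ with $\rho\ge2KL_k$ at the center; this set may be empty. The direct method applies Theorem \ref{thm:local} to each such cube that meets the support of the input.

Lemma \ref{lem:rec} applies with $\omega=K^{O(1)}$. We obtain $c(S)u$ from $O(K)$ consecutive calls at the top level, whose long steps cost $K^{O(1)}N^d$ in total.

Consider a level $k$ below the top. Outside $G_{k+1}$ we have $\rho\lesssim KL_{k+1}$. Since $\rho$ is Lipschitz, Lemma \ref{lem:rec} shows that the inputs at level $k$, and the cubes they meet, lie in a set $\{\rho\le K^{O(1)}t_k\}$. This set has at most $K^{O(1)}t_k\sum_n1/\rho(n)$ points. There are $O(T/t_k)$ calls at this level, so it costs $K^{O(1)}T\sum_n1/\rho(n)$. This bound also covers the table, since $\sum_n1/\rho(n)\ge1$.

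For fixed $S$ and $u$, the map from $c$ to the output is a linear straight-line program, whose scalars we have just computed. Its column $t$ approximates $S^tu$. A linear program can be transposed with a number of operations of the same order, up to the number of its inputs and outputs \cite[Chapter 13]{bcs}. Applying the transposed program to $\bar v$ gives all the moments.
\end{proof}

%----------------------------------------------------------
\section{Wave Packet Approximations}
\label{sec:packets}

From now on $Q$, $L$ and $t_Q$ are as in Theorem \ref{thm:local}. Put the origin at the center of $Q$, and set
\[
h=1/L,\qquad \sigma=\sqrt h,\qquad w=\sqrt L,\qquad x=hn .
\]
Then $w$ is a power of $K$, $t_Q\ge Kw$, and $ht_Q\le H^{-4}$.

On $3Q$ we have $\rho\ge KL$. Tensor-product interpolation of bounded degree $D$, at roughly equispaced grid points, therefore approximates $a_k$ on $3Q$ with error $O(K^{-D})$. We replace the coefficients on $3Q$ by these interpolants, which are polynomials in $x$ with bounded coefficients. By Duhamel's formula this changes $S^t$ negligibly for $t\lesssim T$, so the new operator has moderate powers. We keep the names $S$ and $a_k$, and define the symbol
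\[
P(z)=\sum_ka_k(x)e^{ik\cdot\xi},\qquad z=(x,\xi)\in Z:=[-1,1]^d\times[-4,4]^d .
\]

\subsection{Packets travel at bounded speed}

A \emph{profile} is a smooth vector-valued function $\phi(y)$ supported in a cube of bounded size. Its size is measured by all its derivatives; thus $\phi$ is moderate if every derivative is $O(N^C)$ with the same $C$. The \emph{packet} with center $z$ and profile $\phi$ is
\[
(\tau_z\phi)(n)=\sigma^{d/2}e^{i\xi\cdot(n-x/h)}\phi\big(\sigma(n-x/h)\big).
\]
We regard it as a function of $n\in\R^d$, and restrict it to the grid when taking norms or inner products. All centers will satisfy $|x|_\infty\le3/4$. With $D_y=-i\nabla_y$, a change of center is given by
\begin{equation}\label{eq:recenter}
\tau_{z'}\phi=e^{-i\xi'\cdot(x'-x)/h}\;
\tau_z\Big[e^{i(\xi'-\xi)\cdot y/\sigma}\,e^{-i(x'-x)\cdot D_y/\sigma}\phi\Big].
\end{equation}

Fix an explicit real $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{j\in\Z^d}\chi(y-j)^2=1$. Take the packets $\varphi_\mu=\tau_{z_\mu}(2^{-d/2}\chi e)$, where $e$ is a coordinate vector of $\C^m$, $x_\mu\in\sigma\Z^d$, and $\xi_\mu\in\pi\sigma\Z^d\cap[-\pi,\pi)^d$. By Parseval's identity on each window, these packets, taken over the whole torus, form a tight frame \cite{dgm}. That is, the analysis operator $\cF u=(\langle u,\varphi_\mu\rangle)_\mu$ obeys $\cF^*\cF=I$. On $3Q$, both $\cF$ and $\cF^*$ cost $O(L^d\log L)$.

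Distances between centers are taken modulo $2\pi$ in $\xi$. Summation by parts shows that the frame coefficients of a moderate packet are negligible at distances larger than $K\sigma$ from its center.

We store a profile by its samples on a grid of spacing $1/K$. For a moderate profile, trigonometric interpolation recovers every derivative with an error smaller than any power of $1/N$. Hence each of the following costs $K^{O(1)}$ operations, with negligible error:
\begin{itemize}
\item applying a polynomial of bounded degree in $W=(y,D_y)$, or applying $S$ once;
\item moving the center by $O(\sigma)$;
\item computing the inner product of two packets with centers $O(K\sigma)$ apart, and thus all significant frame coefficients of a packet.
\end{itemize}
For the last item, Poisson summation identifies the sum over the grid with an integral in $y$, up to a negligible error, and the trapezoidal rule with spacing $K^{-2}$ evaluates that integral.

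\begin{lemma}\label{lem:speed}
Let $\phi$ be moderate and $0\le s\le2t_Q$. If $|z_\mu-z|\ge K(\sigma+hs)$, then $\langle S^s\tau_z\phi,\varphi_\mu\rangle=O(N^{-A'})$ for every $A'$.
\end{lemma}

\begin{proof}
We need a simple case of known bounds for polynomials on grids \cite{rakhmanov}. Let $p$ have degree at most $n$, and let $|p|\le1$ on a grid of spacing $\eps$ in $[-1,1]$, with $n\eps$ small. Then $|p(0)|\le2$. Indeed, put $q=(1-x^2)^{10n}p$. Chebyshev's inequality gives $\max_{[-1,1]}|p|\le8^n\max_{[-1/4,1/4]}|p|$. Since $8(4/5)^{10}<1$, the maximum of $|q|$ on $[-1,1]$ is attained in $[-1/2,1/2]$. Bernstein's inequality then gives $\max|q|\le1+O(n\eps)\max|q|$, which proves the assertion.

For $|hn|_\infty\le5/4$ we can write
\[
(S^su)(n)=\sum_{|k|\le k_0s}g_k(hn)\,u(n+k).
\]
The $g_k$ are polynomials of degree at most $Ds$ in each variable. They are bounded by $\|S^s\|$ at the grid points. Since $Dsh$ is small, the assertion above, applied in one variable at a time, shows that they are moderate on $|x|_\infty\le1$. Bernstein's inequality gives $|\p_x^\alpha g_k|\lesssim N^Cs^{|\alpha|}$ on $|x|_\infty\le7/8$.

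It follows that $S^s\tau_z\phi$ equals $e^{i\xi\cdot n}$ times a function whose derivatives of order $j$ in $n$ are $O(N^{C'}(\sigma+hs)^j)$. Its support lies in $|hn-x|\lesssim\sigma+hs$. Summation by parts finishes the proof.
\end{proof}

\subsection{Algebraic functions are tame off a thin set}

We call $f(z)$ \emph{algebraic} if it is a semialgebraic function of $x$, of the variables $\tan(\xi_j/4)$, and of the parameters, given by a formula with integer coefficients that does not depend on $N$. The parameters are $h$, $K$, a scale $\delta\in(0,1]$, and the coefficients of $P$. Complex and matrix-valued functions are treated through their real components. The symbol $P$ is algebraic.

We use the following standard facts \cite{bcr,vdd}. The class is closed under arithmetic operations, definitions by cases, and derivatives in $x$ and $\xi$; an undefined value is set to zero. A semialgebraic family of nonempty sets has a semialgebraic selection. For each $r$, an algebraic function is $C^r$ in $z$ off a set of measure zero. Finally, every first-order condition can be written without quantifiers. Such a condition can therefore be tested in $O(1)$ operations, and the sets it defines have complexity bounded independently of the parameters.

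Fix a large integer $r$, which is chosen after all truncation orders. We say that a real function $f$ is \emph{tame} at $z$ if it is $C^r$ near $z$ and
\[
|\p^\alpha f(z)|\le\delta^{-|\alpha|}|f(z)|,\qquad|\alpha|\le r .
\]
If $f$ is tame throughout a ball of radius $\delta$ and center $z_0$, Gronwall's inequality gives
\begin{equation}\label{eq:harnack}
f(z)=f(z_0)\big(1+O(|z-z_0|/\delta)\big)
\end{equation}
on that ball, and $|f|$ varies there by a bounded factor. An integer-valued tame function is constant on the ball.

\begin{lemma}\label{lem:thin}
The set of points of $Z$ at which a given algebraic function is not tame can be covered by $O(\delta^{1-2d})$ balls of radius $\delta$, uniformly in the parameters.
\end{lemma}

\begin{proof}
We measure lengths in the coordinates $x_j$ and $\tan(\xi_j/4)$, which are bi-Lipschitz on $Z$. First we show that the set has measure $O(\delta)$. Up to a null set, it is contained in the union of the sets $\{|\p_jg|>|g|/\delta\}$, where $g=\p^\alpha f$ and $|\alpha|<r$. On a line in direction $j$, such a set consists of boundedly many points and intervals $J$ on which $g$ is $C^1$, $g\ne0$, and $|g'/g|\gtrsim1/\delta$. By Fubini's theorem it suffices to prove $|J|\lesssim\delta$.

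On $J$ there is a nontrivial polynomial relation $\sum_lq_l(s)g(s)^l=0$ of bounded degree. Choose an interval $J'\subset J$ with $|J'|\gtrsim|J|$, at distance at least $|J'|$ from the complex roots of all nonzero $q_l$. Each $|q_l|$ is then constant on $J'$ up to a bounded factor. At every point of $J'$, two nonzero terms of the relation have comparable moduli. Hence the values of $\log|g|$ on $J'$ lie in a bounded number of intervals of bounded length. But $\log|g|$ is monotone, with slope $\gtrsim1/\delta$ in absolute value. So $|J'|\lesssim\delta$.

Now take a grid of cubes of side $\delta$. By the measure bound, $O(\delta^{1-2d})$ of them are contained in the set. Any other cube that meets the set meets its boundary, which lies in the zero set of a nonzero polynomial of bounded degree. Inside a fixed ball, the $\delta$-neighborhood of such a zero set has volume $O(\delta)$, by Wongkew's theorem \cite{wongkew}. So there are $O(\delta^{1-2d})$ of these cubes as well.
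\end{proof}

\subsection{Reduction to almost scalar blocks}

Assume from now on that
\begin{equation}\label{eq:delta}
H^3\sigma\le\delta\le1/H,\qquad\text{so that}\qquad\hbar:=h/\delta^2\le H^{-6}.
\end{equation}
We use the truncated composition of symbols
\[
f\sh g=\sum_{|\alpha|<M}\frac{(-ih)^{|\alpha|}}{\alpha!}\,\p_\xi^\alpha f\;\p_x^\alpha g .
\]
For tame functions, the term of order $j$ is $O(\hbar^j|f||g|)$. So the product is associative up to negligible errors when the factors are moderate. If $\lambda$ is scalar and $\nabla\lambda$ is tame as well, then
\begin{equation}\label{eq:comm}
f\sh g=fg+O(\hbar|f||g|),\qquad
\lambda\sh g-g\sh\lambda=O\Big(\frac h\delta|\nabla\lambda|\,|g|\Big).
\end{equation}
If $U$ and $U^{-1}$ are bounded and tame, a truncated Neumann series gives $U^\sharp=U^{-1}+O(\hbar)$ with $U^\sharp\sh U\equiv U\sh U^\sharp\equiv I$.

The next theorem makes no use of stability.

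\begin{theorem}\label{thm:normal}
There is a set $Z_\delta\subset Z$, covered by $O(\delta^{1-2d})$ balls of radius $\delta$, with the following property. On every ball of radius $\delta$ in $Z\setminus Z_\delta$ there are moderate matrix functions $E,E^\sharp$ and a block diagonal function $\Lambda=\bigoplus_a\Lambda_a$ such that
\begin{equation}\label{eq:conj}
P\sh E\equiv E\sh\Lambda,\qquad E\sh E^\sharp\equiv E^\sharp\sh E\equiv I .
\end{equation}
Each block has the form $\Lambda_a=\lambda_aI+R_a$, with $\lambda_a$ scalar and
\begin{equation}\label{eq:remainder}
|\lambda_a|\lesssim1,\qquad|R_a|\lesssim H\,\frac h\delta\,\big(1+|\nabla\lambda_a|\big).
\end{equation}
All these functions are tame, and so are $\nabla\lambda_a$, $1-|\lambda_a|$, $\operatorname{Im}(\nabla\lambda_a/\lambda_a)$ and the errors in \eqref{eq:conj}. One can test in $O(1)$ operations whether a ball avoids $Z_\delta$. If it does, the Taylor coefficients of these functions at its center can be computed with negligible error in $O(\log N)$ operations.
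\end{theorem}

\begin{proof}
We describe a procedure with a bounded number of steps, carried out at every point $z$. Each step produces algebraic functions, and the outcome of each test is recorded as an integer-valued algebraic function. Let $Z_\delta$ be the set where one of these functions, or one of those named in the statement, is not tame. Lemma \ref{lem:thin} gives the covering bound. On a ball that avoids $Z_\delta$, all tests have constant outcomes and \eqref{eq:comm} applies to every product we form. It therefore suffices to prove pointwise estimates on such a ball.

A block \emph{at stage $j$} has the form $\lambda I+R$, with $|R|\lesssim\varrho:=K^{-j}$. We start with the single block $P$, at stage $0$ and with $\lambda=0$. A block is final if
\[
\varrho\le H(h/\delta)(1+|\nabla\lambda|).
\]
Otherwise we have
\begin{equation}\label{eq:notfinal}
(h/\delta)|\nabla\lambda|+\hbar\varrho\lesssim\varrho/H ,
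\end{equation}
and we transform the block in two steps.

\emph{Shearing.} Select a unitary $U$ such that $U^*RU$ is upper triangular. Call its diagonal entries $d_k$; they are $O(\varrho)$. By \eqref{eq:comm} and \eqref{eq:notfinal},
\[
U^\sharp\sh(\lambda I+R)\sh U=\lambda I+U^*RU+O(\varrho/H).
\]
Now conjugate by the constant diagonal matrix that multiplies entry $(k,l)$ by $K^{3(k-l)}$. The entries above the diagonal shrink by a factor at least $K^3$. The error grows by a factor at most $K^{3(m-1)}=H/K^3$. The block becomes
\begin{equation}\label{eq:sheared}
G=\lambda I+\operatorname{diag}(d_k)+O(K^{-3}\varrho).
\end{equation}

\emph{Splitting.} Join $k$ and $l$ when $|d_k-d_l|\le\varrho/K$, and call the connected components clusters. Let $Y$ be the part of $G$ that couples different clusters, and suppose $|Y|\lesssim\eps\le K^{-3}\varrho$. Put $F_{kl}=-Y_{kl}/(d_k-d_l)$ between different clusters, and $F_{kl}=0$ otherwise. Then $|F|\lesssim K\eps/\varrho\le K^{-2}$. By \eqref{eq:comm}, \eqref{eq:notfinal} and \eqref{eq:sheared},
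\[
G\sh F-F\sh G=-Y+O(K^{-3}\varrho\,|F|)=-Y+O(K^{-2}\eps).
\]
Consequently
\[
(I+F)^\sharp\sh G\sh(I+F)\equiv G+(I+F)^\sharp\sh(G\sh F-F\sh G)=G-Y+O(K^{-2}\eps).
\]
The new matrix is again of the form \eqref{eq:sheared}, and the bound on the coupling has improved by $K^2$. After a bounded number of repetitions the coupling is negligible, and we discard it. Each cluster now gives a block at stage $j+1$, whose scalar part is $\lambda+d_k$ for the first index $k$ in the cluster.

Every block with $K^{-j}\le h$ is final, so there are at most $\log_KL=O(1)$ stages. At each stage the conjugating matrix and its inverse are $O(H)$. Their products $E$ and $E^\sharp$ are therefore $O(L^{3m})$, which is moderate. The discarded terms are multiplied only by moderate factors, and this proves \eqref{eq:conj}. The stopping rule gives \eqref{eq:remainder}.

Avoiding $Z_\delta$ is a first-order condition on the center of the ball. So is the comparison of a Taylor coefficient with a given number. The coefficients are bounded by powers of $N$, and bisection computes them in $O(\log N)$ tests.
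\end{proof}

\subsection{Each block follows a ray or dies}

Let $t$ be a power of two with $w\le t\le t_Q$, and put $\delta=H^3ht$. Then \eqref{eq:delta} holds. A \emph{cell} is a cube of side $\delta/H$ in phase space. It is \emph{regular} if the ball of radius $\delta$ about its center $z_0$ avoids $Z_\delta$. We fix a regular cell.

For a tame symbol $f$, let $\tilde f$ be its Taylor polynomial of high degree at $z_0$. Let $\Op(f)$ be the differential operator $\tilde f(hn,-i\nabla_n)$, with derivatives acting first. Then, exactly,
\[
\Op(f)\tau_z\phi=\tau_z\big[\tilde f(z+\sigma W)\phi\big].
\]
Let $z$ lie in the doubled cell. The coefficient of $W^\alpha$ is $O(|f(z_0)|(\sigma/\delta)^{|\alpha|})$, and the Taylor expansion of $f$ at $z_0$ gains a factor $1/H$ per order. Differential operators compose by the untruncated version of $\sh$. Also $S\tau_z\phi\equiv\Op(P)\tau_z\phi$, by Taylor expansion of $\phi(y+\sigma k)$. Thus \eqref{eq:conj} gives, on moderate packets centered in the doubled cell,
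\begin{equation}\label{eq:opconj}
S\Op(E_a)\equiv\Op(E_a)\Op(\Lambda_a),\qquad
\sum_a\Op(E_a)\Op(E_a^\sharp)\equiv I,\qquad
\Op(E_a^\sharp)\Op(E_a)\equiv I .
\end{equation}
Here $E_a$ and $E_a^\sharp$ are the columns of $E$ and the rows of $E^\sharp$ that belong to block $a$. It remains to follow packets of the form $\Op(E_a)\tau_z\phi$. We write $\lambda=\lambda_a$.

Suppose first that $\lambda_0:=\lambda(z_0)$ has modulus less than $1/2$. The operator $Y=\tilde\Lambda_a(z+\sigma W)-\lambda_0$ has coefficients $O(1/H)$, by \eqref{eq:harnack}, \eqref{eq:remainder} and $|\nabla\lambda|\lesssim1/\delta$. For $s\le K$, the profiles
\begin{equation}\label{eq:damped}
\phi_s=\sum_{j<M}\binom sj\lambda_0^{s-j}Y^j\phi
\end{equation}
obey $\phi_{s+1}\equiv(\lambda_0+Y)\phi_s$, since the residual has relative size $O((K/H)^M)$. By \eqref{eq:duhamel}, $S^s\Op(E_a)\tau_z\phi\equiv\Op(E_a)\tau_z\phi_s$. The profile $\phi_K$ is negligible. So this block contributes negligibly for $K\le s\le t$.

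Now suppose $|\lambda(z_0)|\ge1/2$. Write $\theta=\arg\lambda$ and $\zeta=(-\p_\xi\theta,\p_x\theta)$, and put
\[
V=1+|\nabla\lambda(z_0)|,\qquad v_0=|\zeta(z_0)|,\qquad\gamma=\big|1-|\lambda(z_0)|\big| .
\]
Then $v_0\lesssim V\lesssim1/\delta$. Let $t_a$ and $\Delta$ be the largest powers of two with
\begin{equation}\label{eq:ta}
t_a\le\min\Big(t,\ \frac{\delta}{H^2hV},\ \frac K\gamma\Big),\qquad
\Delta\le\max\Big(1,\ \min\Big(\frac{t_a}{K^2},\ \frac{\sigma}{Khv_0}\Big)\Big).
\end{equation}
Given a point $z_*$ of the cell, put $\nu=\lambda(z_*)$. The \emph{ray} through $z_*$ is the solution of $\dot z=h\zeta(z)$ with $z(0)=z_*$. For $|s|\le3t_a$ it stays within $O(\delta/H^2)$ of $z_*$, and $\theta$ is constant along it. By \eqref{eq:harnack}, its velocity is $h\zeta(z_0)$ up to a relative error $O(1/H)$.

\begin{theorem}\label{thm:beams}
For integers $|s|\le3t_a$ and moderate profiles $\phi$, there are moderate packets $b(s;\phi)$, linear in $\phi$, with centers negligibly close to $z(s)$. Each can be computed in $K^{O(1)}$ operations, and they have the following properties.
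\begin{enumerate}
\item[(i)] If $|z-z(s)|\lesssim\sigma$, then $\Op(E_a)\tau_z\phi\equiv b(s;\phi')$ for a moderate profile $\phi'$ that can be computed in $K^{O(1)}$ operations.
\item[(ii)] For $|s|\le t_a$ and $0\le s'\le t_a$, the number $\nu^{s'}$ is moderate and $S^{s'}b(s;\phi)\equiv\nu^{s'}b(s+s';\phi)$.
\item[(iii)] If $t_a<t$, then $S^{s'}b(s;\phi)\equiv0$ for $|s|\le t_a$ and $t_a\le s'\le t$.
\item[(iv)] There are boundedly many integers $s_l\in[0,\Delta)$, and polynomials $p_l$ of bounded degree with bounded coefficients, such that
\[
b(s+s';\phi)\equiv\sum_lp_l(s'/\Delta)\,b(s+s_l;\phi),\qquad|s|\le2t_a,\quad0\le s'<\Delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Replace $\zeta$ by its Taylor polynomial. Each Picard iteration for the ray gains a factor $O(ht_aV/\delta)=O(H^{-2})$. So a bounded number of iterations gives a polynomial $z_s=(x_s,\xi_s)$ in $s$, of bounded degree, with $z_s\equiv z(s)$. Put
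\[
(p,q)=(z_{s+1}-z_s)/h,\qquad\beta_0=1,\qquad\beta_{s+1}=\beta_se^{i\xi_{s+1}\cdot p}.
\]
The phase of $\beta_s$ is a polynomial in $s$. We look for $b$ in the form
\[
b(s;\phi)=\beta_s\Op(E_a)\,\tau_{z_s}\big[\cU_s\phi\big].
\]
By \eqref{eq:recenter} and \eqref{eq:opconj}, the relation
\begin{equation}\label{eq:shift}
S\,b(s;\phi)\equiv\nu\,b(s+1;\phi)
\end{equation}
holds provided that $\cU_{s+1}\equiv(I+Y_s)\cU_s$, where
\[
I+Y_s=\nu^{-1}e^{i\sigma p\cdot D_y}e^{-i\sigma q\cdot y}\,\tilde\Lambda_a(z_s+\sigma W).
\]
Since $\sigma V\lesssim H^{-3}$, we may replace the two exponentials by Taylor polynomials. Then $Y_s$ is a polynomial of bounded degree in $s$ and $W$.

We expand to first order in $\sigma W$. We have $(p,q)=\zeta(z_s)+O(hV^2/\delta)$, so the term $i\sigma(p\cdot D_y-q\cdot y)$ cancels $i\sigma\nabla\theta\cdot W$ up to $O(hV^2)$. The terms of higher order are $O(hV^2+hV/\delta)$, and $hV^2\lesssim hV/\delta$. Together with \eqref{eq:remainder}, this gives
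\[
I+Y_s\equiv\frac{\lambda(z_s)}{\nu}\Big(1+\sigma\nabla\log|\lambda|(z_s)\cdot W\Big)+O\Big(\frac{HhV}\delta\Big).
\]
Since $\theta$ is constant on the ray and $1-|\lambda|$ is tame, we have $\lambda(z_s)/\nu\equiv1+O(\gamma/H^2)$ and $\sigma|\nabla\log|\lambda||\lesssim\sigma\gamma/\delta\le\gamma/H^3$. By \eqref{eq:ta}, the coefficients of $Y_s$ as a polynomial in $W$ are therefore $O(1/(Kt_a))$.

Let $\cU_s^{(0)}=I$. Let $\cU_s^{(j+1)}$ be the polynomial in $s$ that vanishes at $0$ and has forward difference $Y_s\cU_s^{(j)}$. Then $\cU_s^{(j)}=O(K^{-j})$ for $|s|\le3t_a$. The sum $\cU_s=\sum_{j<M}\cU_s^{(j)}$ obeys the required recurrence and equals $I+O(1/K)$. This proves \eqref{eq:shift}. The construction involves only a bounded amount of polynomial algebra.

\emph{Proof of (i).} Move the center from $z$ to $z_s$ by \eqref{eq:recenter}, and invert $\cU_s$ by a truncated Neumann series.

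\emph{Proof of (ii).} By \eqref{eq:shift} and Duhamel's formula, the error in (ii) is a negligible quantity times $\max(1,|\nu|^{s'})$. So it suffices to show that $|\nu|^{t_a}$ is moderate when $|\nu|>1$. Take a fixed nonzero $\phi$, and let $\psi$ be the profile of $b(t_a;\phi)$. The last identity in \eqref{eq:opconj} gives $1\lesssim N^C\|\psi\|_{j}$, where $\|\cdot\|_j$ is the Sobolev norm of order $j$, $j$ is the order of $\Op(E_a^\sharp)$, and $C$ does not depend on $j$. On the other hand,
\[
\|\psi\|_{j}^2\le\|\psi\|_{0}\|\psi\|_{2j}\lesssim N^C\|\psi\|_{0}.
\]
By Poisson summation it follows that $\|b(t_a;\phi)\|\gtrsim N^{-3C}$. Hence
\[
|\nu|^{t_a}N^{-3C}\lesssim\|S^{t_a}b(0;\phi)\|,
\]
and the right side is moderate by stability.

\emph{Proof of (iii).} By stability it suffices to treat $s'=t_a$. Since $t_a<t$, the minimum in \eqref{eq:ta} is attained at its second or third entry.

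If it is the third, then $|\nu|^{t_a}=e^{\pm\Theta(K)}$. By (ii) the sign is negative, and the claim follows.

If it is the second, then $V>H$ and
\[
\big|\nabla|\lambda|\big|\lesssim\gamma/\delta\le K/(t_a\delta)\lesssim KH^2\hbar V .
\]
The right side is much smaller than $V$, so $v_0\gtrsim V$. Therefore $|z(s+t_a)-z(s)|$ is comparable to $\delta/H^2$. By Lemma \ref{lem:speed}, the frame coefficients of $S^{t_a}b(s;\phi)$ are negligible at distances larger than $2K\delta/H^3$ from $z_s$. By (ii), they are negligible at distances larger than $K\sigma\le K\delta/H^3$ from $z_{s+t_a}$. These two balls are disjoint, so all the coefficients are negligible.

\emph{Proof of (iv).} We may assume $\Delta>1$. Then $|z_{s+s'}-z_s|\lesssim\sigma/K$. By \eqref{eq:recenter}, $b(s+s';\phi)$ is $\beta_s$ times the packet with center $z_s$ and profile
\[
e^{i\alpha(s')}\,e^{i(\xi_{s+s'}-\xi_s)\cdot y/\sigma}\,e^{-i(x_{s+s'}-x_s)\cdot D_y/\sigma}\,
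\tilde E_a(z_{s+s'}+\sigma W)\,\cU_{s+s'}\phi ,
\]
where
\[
\alpha(s')=h^{-1}\sum_{s\le j<s+s'}(\xi_{j+1}-\xi_{s+s'})\cdot(x_{j+1}-x_j)=O(K^{-2}).
\]
The three exponents are polynomials in $s'$ of size $O(1/K)$. Expanding the exponentials shows that the profile is negligibly close to a polynomial of bounded degree in $s'$. Now use Lagrange interpolation at roughly equispaced integers, or at all the integers of $[0,\Delta)$ if $\Delta$ does not exceed the degree.
\end{proof}

%----------------------------------------------------------
\section{Algorithm Description}
\label{sec:algo}

To prove Theorem \ref{thm:local} we run the recursion of Section \ref{sec:rec} on frame coefficients. Let $\Gamma$ be the set of frame indices, with the distance between centers, and put
\[
\cS_s=\cF S^s\cF^*,\qquad t_k=K^kw,\qquad\delta_k=H^3ht_k .
\]
The top level has $t_k=t_Q$. For $k\ge1$, partition phase space into cells of side $\delta_k/H$, and let $G_k$ consist of the indices whose centers lie in regular cells. We have to supply the direct methods. In describing them we number the weights from the left end of the interval $I$.

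\subsection{Regular cells: convolution along rays}

\begin{lemma}\label{lem:cell}
Let $k\ge1$, $t=t_k$ and $\delta=\delta_k$, and let $f$ be supported in one regular cell. Then $\cS_tf$ and $\cS_If$ can be computed with negligible relative error in $K^{O(1)}(\delta/(H\sigma))^{2d}$ operations. The results are supported in the doubled cell.
\end{lemma}

\begin{proof}
Use \eqref{eq:opconj} to split each $f_\mu\varphi_\mu$ into packets $\Op(E_a)\tau_{z_\mu}\phi$, and treat one block at a time. If $|\lambda_a(z_0)|<1/2$, formula \eqref{eq:damped} handles each packet in $K^{O(1)}$ operations. Otherwise put $J=t_a/\Delta$. By \eqref{eq:ta},
\begin{equation}\label{eq:J}
J\lesssim K^2\big(1+hv_0t_a/\sigma\big).
\end{equation}

\emph{Step 1: choose rays.} Pick an unassigned center in the cell as a seed $z_*$, and form its ray. Assign to this ray every unassigned center within distance $2\sigma$ of one of the points $z_{j\Delta}$, $|j|\le J$. Repeat until all centers are assigned. By Theorem \ref{thm:beams}(i), the packets assigned to one ray add up to
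\[
\sum_{|j|\le J}b(j\Delta;\phi_j)
\]
with negligible error, where the profiles $\phi_j$ are known.

\emph{Step 2: subsample the weights.} For each ray compute
\[
\kappa_{j',l}=\sum_{0\le s<\Delta}c_{j'\Delta+s}\,\nu^{j'\Delta+s}\,p_l(s/\Delta),\qquad0\le j'<J .
\]
This is immediate when $\Delta=1$. Otherwise write $\nu=e^{i\vartheta}e^{\eps}$, where $\vartheta$ is the multiple of $2\pi/(K\Delta)$ nearest to $\arg\nu$. Then $|\eps|\Delta\lesssim1/K+\gamma\Delta\lesssim1/K$. Expanding $e^{\eps s}$ expresses $\kappa_{j',l}$ through a bounded number of entries of the table \eqref{eq:table}.

\emph{Step 3: convolve.} By parts (ii)--(iv) of Theorem \ref{thm:beams},
\[
\sum_{0\le s<t}c_sS^s\sum_jb(j\Delta;\phi_j)\ \equiv\
\sum_l\sum_{n}b\Big(n\Delta+s_l;\ \sum_{j+j'=n}\kappa_{j',l}\,\phi_j\Big).
\]
The inner sums are convolutions of length $O(J)$, one for each $l$ and each stored sample of the profile. We evaluate them by FFT, and then take the frame coefficients of the $O(J)$ resulting packets. The contribution of the ray to $\cS_tf$ comes from $\sum_j\nu^tb(j\Delta+t;\phi_j)$ if $t_a=t$, and is negligible otherwise.

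\emph{Cost.} We spend $K^{O(1)}$ operations per center and $K^{O(1)}J$ per ray, so it remains to count the rays. Consecutive points $z_{j\Delta}$ are $O(\sigma/K)$ apart. Each seed is therefore at distance more than $\sigma$ from every earlier segment $\{z(s):|s|\le t_a\}$. For $|s|\le t_a$, the flow of $h\zeta$ has Lipschitz constant $1+O(H^{-2})\le2$.

It follows that the tubes of radius $\sigma/4$ about the segments $\{z(s):|s|\le t_a/2\}$ are disjoint. Indeed, if two tubes met, flowing back to the later seed would put it within distance $\sigma$ of the earlier segment. Since the velocity is almost constant, each tube has volume $\gtrsim\sigma^{2d}(1+hv_0t_a/\sigma)$. All tubes lie in the doubled cell. By \eqref{eq:J}, the number of rays times $J$ is $O(K^2(\delta/(H\sigma))^{2d})$.
\end{proof}

\subsection{The finest level: low rank in time}

At level $0$ the time step is $w$, and nothing is known about the symbol. Let $\Gamma_\mu$ be the set of the $O(K^{2d})$ indices within distance $3K\sigma$ of $\mu$.

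\begin{lemma}\label{lem:fine}
For each index $\mu$ there is a precomputation, independent of $c$ and of cost $K^{O(1)}w$, with the following effect. For every dyadic $I$ of length $w$, column $\mu$ of $\cS_w$ and of $\cS_I$ can be computed with negligible error in $K^{O(1)}$ operations. The results are supported in $\Gamma_\mu$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:speed}, the coefficients of $S^s\varphi_\mu$ outside $\Gamma_\mu$ are smaller than every power of $1/N$ for $s\le2w$. We first compute the sequences
\[
g(s)=\langle S^s\varphi_\mu,\varphi_{\mu'}\rangle,\qquad0\le s\le2w,\quad\mu'\in\Gamma_\mu .
\]
The compression of $S$ to $\Gamma_\mu$ need not be stable, so we use least squares. Let $y_0$ be the coordinate vector at $\mu$. Over $y_1,\dots,y_{2w}$ supported in $\Gamma_\mu$, minimize
\[
\sum_{s<2w}\|\cF^*y_{s+1}-S\cF^*y_s\|^2+\eps_1^2\sum_s\|y_s\|^2 ,
\]
where $\eps_1$ is a high power of $1/N$. The restrictions of $\cF S^s\varphi_\mu$ to $\Gamma_\mu$ show that the minimum is at most $\eps_1^2$ times a moderate factor. By \eqref{eq:duhamel}, the minimizer obeys $\cF^*y_s\equiv S^s\varphi_\mu$.

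The normal equations are positive definite and block tridiagonal, with blocks of size $O(K^{2d})$. Their entries are inner products of nearby packets, which we compute with errors negligible compared to $\eps_1^2$. Block elimination costs $K^{O(1)}w$.

Next we compress $g$ on each interval $[\ell,2\ell)$, where $\ell$ is a power of two and $K\le\ell\le w/2$. Take two bump sequences that are smooth at scale $\ell$. The first, $\chi_1$, is supported in $[0,\ell/2]$ and has sum one. The second, $\chi_2$, is supported in $[0,3\ell]$ and equals one on $[\ell/2,2\ell]$. Their convolution is supported in $[0,4\ell)$ and equals one on $[\ell,2\ell)$. On the latter interval we thus have
\begin{equation}\label{eq:modes}
g(s)=\sum_{\vartheta}\widehat g(\vartheta)e^{i\vartheta s},\qquad
\widehat g(\vartheta)=\frac1{4\ell}\sum_sg(s)\,(\chi_1*\chi_2)(s)\,e^{-i\vartheta s},
\end{equation}
where $\vartheta$ runs over the multiples of $2\pi/(4\ell)$ modulo $2\pi$. We claim that, for any fixed power $\eps$ of $1/N$, only $O(K^{2d+1})$ of the coefficients exceed $\eps$ in modulus.

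Let $\Theta$ be a set of such frequencies that are $K/\ell$-separated modulo $2\pi$. Form the matrix
\[
\Xi_{\vartheta\vartheta'}=\sum_{s,s'}g(s+s')\,\chi_1(s)e^{-i\vartheta s}\,\chi_2(s')e^{-i\vartheta's'},\qquad\vartheta,\vartheta'\in\Theta .
\]
Its diagonal entries are $4\ell\,\widehat g(\vartheta)$. Summation by parts in $s$, with $s+s'$ fixed, shows that the other entries are smaller than every power of $1/N$. So all singular values of $\Xi$ are at least $\eps$.

On the other hand, $g(s+s')=\langle S^{s'}\varphi_\mu,(S^*)^s\varphi_{\mu'}\rangle$. The second vector is moderate. The first lies in the span of the packets of $\Gamma_\mu$, up to an error smaller than every power of $1/N$. Hence $\Xi$ is within $\eps/2$ of a matrix of rank at most $|\Gamma_\mu|$. Therefore $|\Theta|\le|\Gamma_\mu|$. Taking $\Theta$ maximal proves the claim.

We compute $\widehat g$ by FFT with error below $\eps$, and keep the values larger than $2\eps$ in modulus. By \eqref{eq:modes}, the sum $\sum_{\ell\le s<2\ell}c_sg(s)$ is then a combination of $O(K^{2d+1})$ entries of the table \eqref{eq:table}, with error $O(\ell\eps)$. The terms with $s<K$ are added directly. This gives the column of $\cS_I$. The column of $\cS_w$ consists of the values $g(w)$.
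\end{proof}

\subsection{The operation count}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Compute $\cF u$, run the recursion from the top level, and apply $\cF^*$ to both results. For $k\ge1$, the direct method applies Lemma \ref{lem:cell} to each regular cell that meets the support of the input. For $k=0$ it applies Lemma \ref{lem:fine}, and performs the precomputation for an index the first time that index occurs.

The direct method at level $k$ enlarges supports by at most $\delta_k$. So Lemma \ref{lem:rec} applies with $\omega=H^3h$, and the errors are negligible. The total displacement is at most $H^3ht_Q\le1/H$. Hence all centers satisfy $|x|_\infty\le3/4$, as we assumed, and the results are supported in $3Q$.

The two transforms and the long step at the top level cost $K^{O(1)}L^d$. Now consider level $k-1$, where $k\ge1$. By Lemma \ref{lem:rec}, its inputs, and the cells they meet, lie within $O(\delta_k)$ of $Z_{\delta_k}$. By Theorem \ref{thm:normal}, this region has volume $O(\delta_k)$. It therefore contains
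\[
O(\delta_k\sigma^{-2d})=O(H^3t_kL^{d-1})
\]
centers, and each call spends $K^{O(1)}$ operations per center. There are $Kt_Q/t_k$ calls. So the level costs $K^{O(1)}t_QL^{d-1}\le K^{O(1)}L^d$.

The indices that reach level $0$ all lie within $O(\delta_1)$ of $Z_{\delta_1}$. There are $O(\delta_1L^d)=K^{O(1)}L^d/w$ of them, so their precomputations cost $K^{O(1)}L^d$ in total.

Finally, the rays, the cells and the retained frequencies do not depend on $c$, and the table is used only in linear operations. This proves Theorem \ref{thm:local}, and with it Theorem \ref{thm:main}.
\end{proof}

%----------------------------------------------------------
\section{Conclusions and Discussions}
\label{sec:concl}

For a piecewise smooth stencil with polynomially bounded powers, any polynomial of degree $N$ can be applied in almost the time of one matrix-vector product. An FIO representation of the propagator is not needed. What replaces it is a description by rays that is valid outside a set of volume $O(\delta)$ at each scale $\delta$. This is exactly thin enough to pay for the shorter time steps taken on that set.

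The result is asymptotic, and we report no numerical experiments. The constants depend on expansion orders that grow with $A/\eta$ and on quantifier elimination, and the algorithm as stated is not meant for implementation. We have not analyzed rounding errors. For a particular scheme the exceptional set is often known explicitly, and the convolution along rays might then be organized around the butterfly algorithm of \cite{cdy09}.

Two questions remain open. The first is whether the factor $N^\eta$ can be replaced by a power of $\log N$ when the coefficients are piecewise analytic. The second is whether polynomial stability alone still allows the final state to be computed in almost linear time when the coefficients also vary smoothly in time. Lemmas \ref{lem:cell} and \ref{lem:fine} both use invariance under time translation.

\end{document}
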